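\documentclass[conference,a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\L{\mathsf{L}}
\def\H{\mathsf{H}}
\def\U{\mathsf{U}}
\def\B{\mathsf{B}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\rcr}{R_{\mathrm{cr}}}
\newcommand{\rlin}{R_{\mathrm{lin}}}
\newcommand{\esp}{E_{\mathrm{sp}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bG}{\mathbf{\Gamma}}

\begin{document}

\title{Reliability of an Intercellular Signal Transduction Channel, With and Without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eckford and Thomas showed that iid inputs achieve the capacity of the discrete-time two-state ligand-receptor channel, and that feedback does not increase it. We extend both statements to the exponents of fixed-length codes: the error exponent from a critical rate up to capacity, and the correct-decoding exponent at every rate above capacity. This holds for any strongly irreducible, fully observed finite-state receptor with one input-sensitive state, in discrete or continuous time. In continuous time it holds for any number of identical receptors. With feedback, we find both exponents in the same ranges for any number of sensitive states. Some restriction on the rate is necessary: for the discrete-time two-state channel, feedback strictly increases the error exponent at all sufficiently low rates.
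\end{abstract}

\section{Introduction}

A cell reads a chemical message by watching its receptors change state, and it has only a finite time to do so: how reliable can its reading be? Capacity tells us the rates at which errors can eventually be made rare. It does not tell us how quickly they become rare, or how quickly communication fails when the rate is too high. These questions are answered by the {\em error exponent} and the {\em correct-decoding exponent}. Two signalling methods with the same capacity may have different exponents, so a feedback pathway that adds nothing to capacity might still be useful.

Two lines of earlier work bear on this problem. The first concerns the capacity of receptors. Eckford and Thomas \cite{et13} proved that $C_\fb=C=C_\iid$ for a two-state receptor in discrete time, using the feedback capacity of channels whose state is the previous output \cite{che05}. They later allowed larger input alphabets \cite{te16}, and larger receptors with one sensitive transition \cite{et18}. They also computed limits of small time steps, including for several receptors \cite{te16b}, but did not prove a coding theorem in continuous time. Other channels of this type with $C_\fb=C$ are given in \cite{per14,zha26}.

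The second line concerns exponents. For discrete memoryless channels, the error exponent above the critical rate \cite{gal68,sgb67} and the correct-decoding exponent \cite{ari73,due79} are known, and feedback changes neither \cite{aug78,nak18,csi82}. Feedback can help at low rates \cite{ber64}; see \cite{zon26} for a recent treatment of all rates. For the Poisson channel, the capacity is due to Kabanov \cite{kab78} and the error exponent to Wyner \cite{wyn88}. For channels with memory, there are achievable exponents \cite[Sec.~5.9]{gal68}, \cite{kou17}, matching bounds for Markov noise without feedback \cite{ega69}, and exact results for variable-length feedback codes \cite{com09}. Among these, \cite{kou17} treats our discrete-time model, and bounds its error probability with feedback from above.

This paper joins the two lines. We prove converse bounds for fixed-length feedback codes on strongly irreducible finite-state receptors, and show that they are exact above a critical rate. When only one state is sensitive to the input, they are met by iid codes without feedback. The theorem of \cite{et13} is a special case. We also obtain the analogue of Kabanov's formula for the continuous-time two-state receptor, a goal stated in \cite{et13}. Our proofs borrow the policy improvement argument of Howard and Matheson \cite{how72}, Augustin's averaging and subblock method as presented by Nakibo\u{g}lu \cite{aug78,nak18}, and a two-phase feedback scheme of the kind used by Burnashev and Yamamoto \cite{bur08}.

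\section{Models}

{\em Notation.} Script letters are sets, bold capitals are matrices, and $\Ex$ is expectation. Logarithms are natural. For $\rho>-1$ we always write $s=1/(1+\rho)$, so that $1-s=s\rho$. Relative entropy is $D(P\|S)$, and the R\'enyi divergence of order $s\neq1$ is
\begin{equation}
D_s(P\|S)=-\frac{1}{s\rho}\log\int P^sS^{1-s} .
\end{equation}
It is nondecreasing in $s$ \cite{erv14}. The letters $c$ and $K$ are positive constants that do not depend on the duration of transmission, and may change from line to line.

\subsection{Physical model}

A receptor is a protein that moves at random among finitely many states. Some of its transition rates depend on an external signal, such as ligand concentration or light intensity. The transmitter controls this signal, and the receiver observes the state of the receptor.

In the simplest case the receptor is unbound ($\U$) or bound ($\B$), and the concentration is low ($\L$) or high ($\H$). Binding occurs at a rate $\alpha_\L$ or $\alpha_\H$, according to the concentration, while unbinding occurs at a fixed rate $\beta$. Thus only $\U$ is sensitive to the input. The three-state model of channelrhodopsin-2 also has one sensitive state, whereas the acetylcholine receptor and calmodulin have several \cite{et18}. A cell usually carries many copies of a receptor, which respond independently to a common signal.

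\subsection{Mathematical model}

Let $\mathcal{X}$ be a finite input alphabet and $\mathcal{Y}$ a finite set of at least two states. Each input $x$ has a matrix $\bQ(x)=[q_{jk}(x)]$, which is a transition probability matrix in discrete time and a rate matrix in continuous time. Let $\mathcal{E}$ be the set of all pairs $(j,k)$ in discrete time, and of pairs with $j\ne k$ in continuous time. A state $j$ is {\em sensitive} if row $j$ of $\bQ(x)$ depends on $x$.

Throughout, we assume that some state is sensitive, and that the receptor is {\em strongly irreducible} \cite{che05}: the pairs $(j,k)\in\mathcal{E}$ with $\min_xq_{jk}(x)>0$ form a strongly connected graph on $\mathcal{Y}$. Apart from its trivial case $\alpha_\L=\alpha_\H$, the channel of \cite{et13} is the discrete-time example
\begin{equation}\label{eq:bind}
\bQ(x)=\begin{bmatrix}1-\alpha_x&\alpha_x\\ \beta&1-\beta\end{bmatrix},\quad x\in\{\L,\H\},
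\end{equation}
with $0<\alpha_\L<\alpha_\H<1$ and $0<\beta<1$.

A {\em strategy} $f$ is a Borel rule that gives the input $x_t$ as a function of $t$ and of the path of the state strictly before $t$. Without feedback, $x_t$ depends on $t$ alone. The initial state $y_0$ is arbitrary, and known at both ends. In discrete time, a path $y$ of duration $T$ has probability $P_f(y)=\prod_{t=1}^Tq_{y_{t-1}y_t}(x_t)$. In continuous time it has probability density
\begin{equation}\label{eq:density}
P_f(y)=e^{\int_0^Tq_{y_ty_t}(x_t)dt}\prod_{t:\,y_{t-}\ne y_t}q_{y_{t-}y_t}(x_t)
\end{equation}
with respect to counting measure on the sequence of states and Lebesgue measure on the jump times \cite{bre81}. In both cases, $\int$ denotes the sum or integral over paths.

A code of rate $R>0$ and duration $T$ consists of a decoder and $M=\lceil e^{TR}\rceil$ strategies, one for each equally likely message. Let $P_e(T,R)$ be the least average error probability without feedback, and let
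\begin{align}
E(R)&=\lim_{T\to\infty}-\tfrac1T\log P_e(T,R),\\
G(R)&=\lim_{T\to\infty}-\tfrac1T\log\bigl(1-P_e(T,R)\bigr).
\end{align}
Lower bounds on these quantities refer to the $\liminf$ and upper bounds to the $\limsup$, so an equality includes the existence of the limit. The capacity $C$ is the supremum of the rates with $P_e(T,R)\to0$. With feedback we write $E_\fb$, $G_\fb$ and $C_\fb$.

Finally, a {\em population} consists of $N$ copies of a continuous-time receptor, which jump independently given their common input. Its output may be the list of all $N$ states, or just the number $n_j$ of receptors in each state $j$. Either way, it is again a strongly irreducible channel of the above form.

\section{Reliability of the intercellular transduction channel}

Our main result says that, above a critical rate, iid codes are as reliable as the best feedback codes when one state is sensitive. We first find the feedback exponents of a general receptor, and then observe that with one sensitive state the codes attaining them need no feedback.

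A {\em policy} $p=(p_j)$ assigns an input distribution to each state. It is {\em iid} if $p_j$ does not depend on $j$. For $\rho>-1$, let $\bA(\rho,p)$ have entries
\begin{equation}\label{eq:A}
a_{jk}=\Bigl(\sum_xp_j(x)q_{jk}(x)^s\Bigr)^{1/s},\quad (j,k)\in\mathcal{E},
\end{equation}
with $a_{jj}=\sum_xp_j(x)q_{jj}(x)$ in continuous time. This matrix is irreducible. Its eigenvalue $\lambda$ of largest real part, the Perron eigenvalue, is therefore real and simple, with positive left and right eigenvectors. Put
\begin{equation}
E_0(\rho,p)=\begin{cases}-\log\lambda&\text{in discrete time,}\\ -\lambda&\text{in continuous time.}\end{cases}
\end{equation}
Let $\pi$ be the stationary distribution of $\bA(0,p)=[\bar q_{jk}]$, and define
\begin{align}
I(p)&=\sum_{(j,k)\in\mathcal{E}}\sum_x\pi_jp_j(x)q_{jk}(x)\log\frac{q_{jk}(x)}{\bar q_{jk}},\\
E_r(R,p)&=\max_{0\le\rho\le1}\,[E_0(\rho,p)-\rho R],\\
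G_r(R,p)&=\sup_{-1<\rho\le0}[E_0(\rho,p)-\rho R].
\end{align}
Let $C^*=\max_pI(p)$, $E_r(R)=\max_pE_r(R,p)$ and $G_r(R)=\inf_pG_r(R,p)$. Restricting $p$ to iid policies defines $C_\iid$, $E_\iid(R)$ and $G_\iid(R)$. Since some state is sensitive, $C^*>0$.

Let $E_0(\rho)$ be $\max_pE_0(\rho,p)$ for $\rho\ge0$, and $\min_pE_0(\rho,p)$ for $\rho<0$. A policy attaining it is {\em $\rho$-optimal}. Lastly, let
\begin{align}
\esp(R)&=\sup_{\rho\ge0}\,[E_0(\rho)-\rho R],\\
\rcr&=\inf\{R\ge0:\esp(R)=E_r(R)\},\\
\rlin&=\sup\{R\ge0:E_r(R)=E_0(1)-R\}.
\end{align}

\begin{theorem}\label{thm:main}
For a strongly irreducible receptor with exactly one sensitive state, in discrete or continuous time, we have $C_\fb=C=C_\iid>\rcr$, and
\begin{align}
E_\fb(R)=E(R)=E_\iid(R)&>0,\quad \rcr\le R<C,\label{eq:mainE}\\
G_\fb(R)=G(R)=G_\iid(R)&>0,\quad R>C.
\end{align}
In continuous time, the same holds for a population of $N$ such receptors. In terms of a single receptor, its capacity is $NC$, its critical rate is $N\rcr$, and its exponents in these ranges are $NE_\iid(R/N)$ and $NG_\iid(R/N)$.
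\end{theorem}

\begin{theorem}\label{thm:general}
For any strongly irreducible receptor with at least one sensitive state, in discrete or continuous time, we have $0<\rlin\le\rcr<C^*=C_\fb$, and:
\begin{enumerate}
\item $E_\fb(R)=E_r(R)>0$ for $\rcr\le R<C^*$;
\item $G_\fb(R)=G_r(R)>0$ for $R>C^*$;
\item $E_\fb(R)>E_r(R)$ for $0<R<\rlin$.
\end{enumerate}
If $E_0(\rho)$ is concave on $[0,\infty)$, then $\rlin=\rcr$.
\end{theorem}

Part 3 shows that feedback beats the random coding exponent at low rates. For the channel of \cite{et13}, it also beats every code without feedback.

\begin{theorem}\label{thm:low}
For the discrete-time channel (\ref{eq:bind}), $E_\fb(R)>E(R)$ for all sufficiently small $R>0$.
\end{theorem}

We do not determine the error exponents below $\rcr$, nor do we claim that $E_0(\rho)$ is always concave. The proofs occupy the rest of this section, with two technical lemmas left to the appendix.

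Two facts will be used repeatedly. The first is a {\em comparison principle}. Suppose $\bA$ is irreducible with nonnegative off-diagonal entries, $h>0$, and $\bA h\le\lambda h$. Then the Perron eigenvalue of $\bA$ is at most $\lambda$, with equality if and only if $\bA h=\lambda h$. The same holds with the inequalities reversed. To see this, multiply by the left Perron eigenvector.

The second is {\em sampling}. In continuous time, we may hold the input constant on slots of length $\Delta$, and use the state only at the ends of the slots. This gives a discrete-time receptor with the positive matrices $e^{\Delta\bQ(x)}$. For fixed $\rho$ and $p$, its matrix (\ref{eq:A}) is $\mathbf{I}+\Delta\bA(\rho,p)+o(\Delta)$, so its function $E_0^\Delta$ satisfies
\begin{equation}\label{eq:sample}
\lim_{\Delta\to0}E_0^\Delta(\rho,p)/\Delta=E_0(\rho,p).
\end{equation}

\begin{lemma}\label{lem:basic}
For each $p$, the function $E_0(\rho,p)$ is analytic, nondecreasing and concave in $\rho>-1$. It vanishes at $0$, with slope $I(p)$. Both $E_0(\rho,p)$ and $\partial_\rho E_0(\rho,p)$ are jointly continuous, and $\bar E:=\sup_{\rho,p}E_0(\rho,p)<\infty$.
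\end{lemma}

\begin{IEEEproof}
For fixed $p$, an entry (\ref{eq:A}) is either identically zero, or positive and analytic with
\begin{equation}\label{eq:deriv}
\partial_\rho\log a_{jk}=-\sum_x\frac{p_j(x)q_{jk}(x)^s}{a_{jk}^s}\,s\log\frac{q_{jk}(x)}{a_{jk}}.
\end{equation}
Hence $\partial_\rho a_{jk}$ is jointly continuous, including where $a_{jk}=0$. A simple eigenvalue is analytic in the entries, with $\partial_\rho\lambda=l(\partial_\rho\bA)h/(lh)$ for left and right eigenvectors $l$ and $h$. This gives analyticity, continuity, and the slope at $0$.

The entries (\ref{eq:A}) are power means, so they are nonincreasing in $\rho$, and so is $\lambda$. Also, $\bA$ dominates the irreducible matrix $[\min_xq_{jk}(x)]$, which gives $\bar E<\infty$.

By H\"older's inequality, the entries (\ref{eq:A}) are log-convex in $\rho$. Sums and products preserve log-convexity. Thus in discrete time $\lambda=\lim_n(\sum_{j,k}(\bA^n)_{jk})^{1/n}$ is log-convex, as in \cite{kin61}. Concavity in continuous time follows from (\ref{eq:sample}).
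\end{IEEEproof}

The next lemma underlies both converses. It shows that one Markov chain is close to the output of every feedback strategy. Fix $\rho\ne0$ and a $\rho$-optimal policy $p$, with Perron eigenvalue $\lambda$ and right eigenvector $h$. For an input distribution $\xi$, let $F_j(\xi)$ be entry $j$ of $\bA(\rho,p')h$, where $p'$ is any policy with $p'_j=\xi$.

\begin{lemma}\label{lem:center}
For all $j$ and $\xi$,
\begin{equation}\label{eq:bellman}
\rho\,\bigl(F_j(\xi)-\lambda h_j\bigr)\ge0,
\end{equation}
and the $\rho$-optimal policies form a convex set. Further, there are a constant $K_\rho$ and a Markov chain, with path density $S_\rho$, such that
\begin{equation}\label{eq:radius}
D_s(P_f\|S_\rho)\le TE_0(\rho)/\rho+K_\rho
\end{equation}
for every duration $T$, common initial state, and strategy $f$.
\end{lemma}

\begin{IEEEproof}
If (\ref{eq:bellman}) failed, then replacing $p_j$ by $\xi$ would strictly improve $p$, by the comparison principle. Given (\ref{eq:bellman}), the same principle shows that $p'$ is $\rho$-optimal if and only if each $p'_j$ minimizes $\rho F_j$. Each $\rho F_j$ is convex, so these policies form a convex set.

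For $(j,k)\in\mathcal{E}$, let the Markov chain have transitions
\begin{equation}\label{eq:r}
r_{jk}=\begin{cases}a_{jk}h_k/(\lambda h_j)&\text{in discrete time,}\\ a_{jk}h_k/h_j&\text{in continuous time.}\end{cases}
\end{equation}
In continuous time this gives $r_{jj}=a_{jj}-\lambda$. Define
\[
\tilde q_{jk}(x)=q_{jk}(x)^sr_{jk}^{1-s}(h_k/h_j)^s,\quad (j,k)\in\mathcal{E},
\]
with $\tilde q_{jk}(x)=0$ if $a_{jk}=0$.

Move $p_j$ toward the point mass at $x$. By (\ref{eq:bellman}), the derivative of $\rho F_j$ is nonnegative. A positive entry (\ref{eq:A}) has derivative $(a_{jk}^{1-s}q_{jk}(x)^s-a_{jk})/s$, and a continuous-time diagonal entry has derivative $q_{jj}(x)-a_{jj}$. If $\rho>0$, a zero entry (\ref{eq:A}) has derivative zero. If $\rho<0$, a zero entry with $q_{jk}(x)>0$ would make the derivative of $\rho F_j$ equal to $-\infty$. Hence no such entry exists, and $P_f$ vanishes wherever $S_\rho$ does.

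Suppose $\rho>0$. After substituting (\ref{eq:r}), the derivative condition reads
\begin{equation}\label{eq:kkt1}
\sum_k\tilde q_{jk}(x)\ge e^{-sE_0(\rho)}
\end{equation}
in discrete time, and
\begin{equation}\label{eq:kkt2}
\sum_{k\ne j}\tilde q_{jk}(x)+sq_{jj}(x)+(1-s)r_{jj}\ge-sE_0(\rho)
\end{equation}
in continuous time. We claim that in both cases
\begin{equation}\label{eq:hell}
\int P_f^sS_\rho^{1-s}\,(h_{y_T}/h_{y_0})^s\ge e^{-sTE_0(\rho)}.
\end{equation}
In discrete time the integrand is $\prod_t\tilde q_{y_{t-1}y_t}(x_t)$, and we sum over $y_T,\ldots,y_1$ in turn, using (\ref{eq:kkt1}). In continuous time, (\ref{eq:density}) and (\ref{eq:kkt2}) show that the integrand is at least $e^{-sTE_0(\rho)}\tilde P_f$. Here $\tilde P_f$ is the path density under $f$ of the receptor with jump rates $\tilde q_{jk}(x)$, and it integrates to one.

If $\rho<0$, then (\ref{eq:kkt1})--(\ref{eq:hell}) are all reversed. For either sign, (\ref{eq:radius}) follows with $K_\rho=|\rho|^{-1}\log\max_{j,k}(h_j/h_k)$.
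\end{IEEEproof}

We turn to achievability. In discrete time, a {\em $p$-code} draws independent letters $X_{m,t,j}\sim p_j$ for each message $m$, time $t$ and state $j$. To send $m$, it uses the input $X_{m,t,j}$ when $Y_{t-1}=j$. If $p$ is iid, we use one letter for all $j$. This does not change the law of the letters along any fixed path, and it gives an ordinary iid codebook without feedback.

\begin{lemma}\label{lem:ach}
For every policy $p$, we have $E_\fb(R)\ge E_r(R,p)$ and $G_\fb(R)\le G_r(R,p)$. If $p$ is iid, these bounds hold without feedback.
\end{lemma}

\begin{IEEEproof}
We begin in discrete time, with Gallager's argument \cite{gal68}. Write $P_m$ for the path law of message $m$. Let $L\in\{1,2\}$ and $0\le\rho\le L$. Given the true message $m$, its letters and the output $y$, each wrong message is independently at least as likely as $m$ with some probability $\omega\le\Ex[P_1(y)^s]/P_m(y)^s$, where $\Ex$ is the unconditional average over codebooks. At least $L$ of them are so with probability at most $\min\{1,(M\omega)^L\}\le(M\omega)^\rho$. On average, this probability is at most
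\begin{align}
M^\rho\sum_y\bigl(\Ex P_1(y)^s\bigr)^{1/s}&=M^\rho\sum_y\prod_ta_{y_{t-1}y_t}\nonumber\\
&\le KM^\rho e^{-TE_0(\rho,p)}.\label{eq:list}
\end{align}
Taking $L=1$ proves the first bound.

For the second, fix $0<\eta<1$. Let $\rho$ maximize $E_0(\rho,p)-\rho R$ on $[\eta-1,0]$, and let $J=\partial_\rho E_0(\rho,p)\ge0$. Define $r$ by (\ref{eq:r}), now using the Perron data of this $\bA(\rho,p)$. Where $a_{jk}>0$, put
\begin{align*}
\iota(x,j,k)&=s\log(q_{jk}(x)/a_{jk}),\\
\mu(x,k|j)&=r_{jk}\,p_j(x)\,e^{\iota(x,j,k)}.
\end{align*}
Then $\mu$ is a probability kernel. Its state chain $r$ is irreducible, with stationary distribution proportional to $l_jh_j$. By (\ref{eq:deriv}) and the formula for $\partial_\rho\lambda$, the stationary mean of $\iota$ under $\mu$ is $J$. Moreover, on the support of $\mu$,
\begin{equation}\label{eq:ratio}
\frac{p_j(x)q_{jk}(x)}{\mu(x,k|j)}=e^{\rho\iota(x,j,k)-E_0(\rho,p)}\,\frac{h_j}{h_k}.
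\end{equation}

Let $i_m$ be the sum of $\iota$ along the output path, computed with the letters of message $m$. The decoder chooses uniformly among the messages with $i_m\ge T(J-\eta)$, if there are any. For the true message, the event $|i_m-TJ|\le T\eta$ has probability tending to one under $\mu$, by the ergodic theorem. By (\ref{eq:ratio}), its actual probability is at least $ce^{-T(E_0(\rho,p)-\rho J+\eta)}$ for large $T$.

Given the output and the true letters, $e^{i_{m'}}$ has mean one for each wrong message $m'$. Thus on average at most $Me^{-T(J-\eta)}$ wrong messages pass the test. Applying Jensen's inequality to the reciprocal of the number that pass, we get
\[
G_\fb(R)\le E_0(\rho,p)-\rho J+\max\{R-J,0\}+2\eta.
\]
By the choice of $\rho$, either $J=R$; or $\rho=0$ and $J\ge R$; or $\rho=\eta-1$ and $J\le R$. In each case the right side is at most $G_r(R,p)+\eta(R+2)$. Now let $\eta\to0$.

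In continuous time, apply these bounds to the sampled receptor and use (\ref{eq:sample}). Pointwise convergence is enough for the second bound as well as the first. Indeed, by monotonicity, the supremum of $E_0^\Delta(\rho,p)/\Delta-\rho R$ on $(-1,0]$ exceeds its maximum on the grid $\{-i/n:0\le i<n\}$ by at most $R/n$.
\end{IEEEproof}

Above capacity, the matching converse follows from Lemma \ref{lem:center} by Arimoto's method \cite{ari73}.

\begin{lemma}\label{lem:sc}
For $R>C^*$,
\begin{equation}\label{eq:G}
G_\fb(R)=G_r(R)=\sup_{-1<\rho\le0}[E_0(\rho)-\rho R]>0.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Call the supremum $g$. Consider a feedback code with decoding sets $\mathcal{D}_m$, and let $-1<\rho<0$. Since $\sum_mS_\rho(\mathcal{D}_m)=1$, H\"older's inequality and (\ref{eq:radius}) give
\begin{align*}
\frac1M\sum_mP_m(\mathcal{D}_m)&\le M^\rho\Bigl(\frac1M\sum_m\int P_m^sS_\rho^{1-s}\Bigr)^{1/s}\\
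&\le Ke^{-T(E_0(\rho)-\rho R)}.
\end{align*}
With Lemma \ref{lem:ach}, this shows $g\le G_\fb(R)\le G_r(R)$. By Lemma \ref{lem:basic}, $\partial_\rho E_0(\rho,p)\le R-c$ near $\rho=0$, uniformly in $p$. Hence $g>0$.

It remains to show $G_r(R)\le g$. Let $\rho$ maximize $E_0(\rho)-\rho R$ on $[\eta-1,0]$; by the preceding estimate, $\rho<0$. Danskin's theorem \cite{dan66} applies to a minimum, over a compact set, of functions that are jointly continuous together with their derivatives. It says that the right and left derivatives of $E_0$ at $\rho$ are the least and greatest values of $\partial_\rho E_0(\rho,p)$ over $\rho$-optimal $p$.

Thus some $\rho$-optimal policy has slope at most $R$. If $\rho>\eta-1$, another has slope at least $R$, and since the optimal set is convex, one has slope exactly $R$. In either case, concavity gives a $\rho$-optimal $p$ for which $\rho$ maximizes $E_0(\sigma,p)-\sigma R$ over $\sigma\in[\eta-1,0]$. By monotonicity on $(-1,\eta-1]$, we get $G_r(R,p)\le g+\eta R$. Let $\eta\to0$.
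\end{IEEEproof}

Below capacity we need the sphere-packing bound $E_\fb(R)\le\esp(R)$. It also follows from (\ref{eq:radius}), and we prove it in the appendix as Lemma \ref{lem:sp}.

At low rates we use feedback in a different way. In discrete time, consider a first phase with path laws $P_1,\ldots,P_M$. Let $P_{\rm list}$ be the probability that, after this phase, at least two wrong messages are at least as likely as the true one. Consider also two strategies for a second phase, with path laws $P'_j$ and $P''_j$ from state $j$.

\begin{lemma}\label{lem:two}
Some feedback code of the combined duration has error probability at most
\begin{equation}\label{eq:two}
P_{\rm list}+\Bigl(\frac1M\sum_{m\ne m'}\int\!\sqrt{P_mP_{m'}}\Bigr)\sum_j\int\!\sqrt{P'_jP''_j}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
After the first phase, both ends list the two most likely messages, and assign one second-phase strategy to each. The decoder chooses between the two by overall likelihood. The true message is missing from the list with probability at most $P_{\rm list}$. On a path where it is listed but loses, its overall likelihood is at most the geometric mean of the two overall likelihoods. Summing over paths and competitors gives (\ref{eq:two}).
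\end{IEEEproof}

We can now prove the theorems, beginning with the general one.

\begin{IEEEproof}[Proof of Theorem \ref{thm:general}]
By Lemma \ref{lem:basic}, $E_r(R)>0$ for $R<C^*$. Lemmas \ref{lem:ach} and \ref{lem:sc} then give $C_\fb=C^*$ and part 2.

If $E_0(\cdot,p)$ is affine on an interval, then it is identically zero, because it is analytic, nondecreasing, bounded above and zero at $0$. Otherwise it is strictly concave, with positive slope everywhere. Hence $0<E_0(1)<C^*$. For $R\ge E_0(1)$ and $\rho\ge1$, concavity gives $E_0(\rho)\le\rho E_0(1)\le\rho R$, so $\esp(R)=E_r(R)$. Therefore $\rcr<C^*$.

The equality $\esp(R)=E_r(R)$ means that $E_0(\rho)\le E_r(R)+\rho R$ for every $\rho\ge1$. The right side is continuous and nondecreasing in $R$, so equality holds exactly when $R\ge\rcr$. Lemmas \ref{lem:ach} and \ref{lem:sp} now give part 1.

To see that $\rlin>0$, let $R\le E_0(1)/2$. A pair $(\rho,p)$ attaining $E_r(R)$ has $E_0(1,p)\ge E_0(1)/2$. On this compact set of policies, $\partial_\rho E_0(1,p)$ has a positive minimum. If $R$ is below that minimum, concavity forces $\rho=1$.

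For part 3, let $0<R<\rlin$, and choose $R'>R$ with $E_r(R')=E_0(1)-R'$. Then also $E_r(R)=E_0(1)-R$. A $1$-optimal policy $p$ has $\partial_\rho E_0(1,p)\ge R'>R$, so some $\rho\in(1,2]$ satisfies
\begin{equation}\label{eq:gain}
E_0(\rho,p)-\rho R>E_r(R).
\end{equation}
In particular, $\rlin\le\rcr$. Since $E_0(1,p)>0$, there are a state $j$ and inputs $u,v$ in the support of $p_j$ such that $\bQ(u)$ and $\bQ(v)$ differ in row $j$.

In discrete time, apply Lemma \ref{lem:two} with a $p$-code for a fraction $\theta$ of the time. Draw the two second-phase strategies as a separate $p$-code, except that in state $j$ each pair of letters has the joint law
\[
p_j\otimes p_j-\epsilon(\delta_u-\delta_v)\otimes(\delta_u-\delta_v).
\]
Here $\delta_u,\delta_v$ are point masses and $\epsilon=\min\{p_j(u),p_j(v)\}^2$. The mean of the last factor in (\ref{eq:two}) is then the sum of the entries of a power of a matrix $\bA'$. This matrix is $\bA(1,p)$ with $\epsilon(\sqrt{q_{jk}(u)}-\sqrt{q_{jk}(v)})^2$ subtracted from each entry $(j,k)\in\mathcal{E}$ of row $j$. By comparison, its Perron eigenvalue is $e^{-d}$ with $d>E_0(1)$.

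Now average (\ref{eq:two}). We bound $P_{\rm list}$ by (\ref{eq:list}) with $L=2$, and the same calculation gives $\Ex\int\sqrt{P_mP_{m'}}\le Ke^{-\theta TE_0(1)}$. Thus $E_\fb(R)$ is at least
\begin{equation}\label{eq:twoexp}
\min\bigl\{\theta E_0(\rho,p)-\rho R,\ \theta E_0(1)+(1-\theta)d-R\bigr\}.
\end{equation}
By (\ref{eq:gain}), this exceeds $E_r(R)$ when $\theta<1$ is close to one. In continuous time, use the same construction on the sampled receptor. Its second-phase matrix is $\mathbf{I}+\Delta\bA'+o(\Delta)$, where $\bA'$, defined as above, has Perron eigenvalue $-d<-E_0(1)$. Letting $\Delta\to0$ gives (\ref{eq:twoexp}) again.

Finally, suppose $E_0$ is concave and $R<\rcr$. Then $E_0(\rho)-\rho R$ is larger at some $\rho>1$ than anywhere on $[0,1]$, so it is increasing on $[0,1]$. Hence $R\le\rlin$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
If $j$ is the only sensitive state, then $\bA(\rho,p)$ depends on $p$ only through $p_j$. Every policy may therefore be replaced by an iid one, so $C^*=C_\iid$, $E_r=E_\iid$ and $G_r=G_\iid$. By Theorem \ref{thm:general}, these are the values with feedback in the stated ranges. By Lemma \ref{lem:ach}, they are attained without it.

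Now consider a population, marking its quantities with a superscript $(N)$. Let $p$ be an iid policy. Let $\lambda$, $h$ and $F_j$ be defined from $\bA(\rho,p)$ for one receptor. For a population state $z$ with $n_j$ receptors in state $j$, put $H_z=\prod_jh_j^{n_j}$. Only one receptor jumps at a time, and (\ref{eq:A}) is homogeneous of degree one in the rates. Hence every population policy $p'$ satisfies
\begin{equation}\label{eq:pop}
\frac{(\bA^{(N)}(\rho,p')H)_z}{H_z}=\sum_jn_j\frac{F_j(p'_z)}{h_j}.
\end{equation}
For $p'=p$ the right side is $N\lambda$, so $E_0^{(N)}(\rho,p)=NE_0(\rho,p)$. If $p$ is $\rho$-optimal for one receptor, then (\ref{eq:bellman}), (\ref{eq:pop}) and comparison show that it is $\rho$-optimal for the population. Thus $E_0^{(N)}(\rho)=NE_0(\rho)$.

The function $E_0(\rho)$ determines $C^*=\sup_{\rho>0}E_0(\rho)/\rho$, $\rcr$ and $E_r$, and by (\ref{eq:G}) it determines $G_r$ above capacity. All of these therefore scale as claimed, and so do their iid counterparts. Theorem \ref{thm:general} and Lemma \ref{lem:ach}, applied to the population, complete the proof.
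\end{IEEEproof}

Intermediate concentrations do not change the capacities or the exact exponents in Theorems \ref{thm:main} and \ref{thm:general}. The left sides of (\ref{eq:kkt1}) and (\ref{eq:kkt2}) are concave in $\bQ(x)$ for $\rho>0$, and convex for $\rho<0$. Hence (\ref{eq:radius}), and both converses, remain valid if the transmitter may choose any matrix in the convex hull of the $\bQ(x)$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:low}]
For input words $u,v,z$ of length $\ell$, with path laws started from $\U$, let
\begin{align*}
d(u,v)&=-\log\textstyle\int(P_uP_v)^{1/2},\\
d(u,v,z)&=-\log\textstyle\int(P_uP_vP_z)^{1/3}.
\end{align*}
Let $\nu$ maximize $\Ex\,d(u,v)$ for independent $u,v\sim\nu$, and call the maximum $d_\ell$. Put $\bar d=\liminf d_\ell/\ell$. In this proof, $c$ and $K$ do not depend on $\ell$.

Let $w>0$ be the smallest entry in (\ref{eq:bind}). Changing the initial state changes a path probability by a factor in $[w,1/w]$. Over $n$ blocks of length $\ell$, our channel law is therefore within a factor $w^{\pm n}$ of the memoryless channel $u\mapsto P_u$.

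The zero-rate bound of Shannon, Gallager and Berlekamp \cite[Part II]{sgb67} applies to any discrete memoryless channel with positive transition probabilities, used without feedback. It says that the error exponent at each positive rate is at most the largest mean Bhattacharyya distance between two iid inputs, which here is $d_\ell$. Hence $E(R)\le(d_\ell+K)/\ell$ for every $\ell$, and so
\begin{equation}\label{eq:zero}
E(R)\le\bar d\quad\text{for all }R>0.
\end{equation}
By Theorem \ref{thm:main}, $\bar d>0$.

Let $e^{-d^*}$ be the Perron eigenvalue of $\bG=[\sqrt{q_{jk}(\L)q_{jk}(\H)}]$. Two iid binary words agree in at least $\ell/2$ places on average. Lemma \ref{lem:gap} in the appendix therefore gives, for independent $u,v,z\sim\nu$,
\[
d^*>\bar d,\qquad \Ex\,d(u,v,z)\ge(1+c)d_\ell-K.
\]
Fix this $c$, and fix $\theta<1$ with $\theta(1+c)>1$.

For the first phase of Lemma \ref{lem:two}, draw codewords consisting of $n=\lfloor\theta T/\ell\rfloor$ independent blocks from $\nu$. By Hoeffding's inequality, the sum of the block distances of a given pair or triple falls more than $n$ below its mean with probability at most $e^{-n\delta}$, where $\delta=\delta(\ell)>0$. If $3R<\theta\delta/\ell$ and $T$ is large, some codebook has no such pair or triple. For distinct messages in this codebook,
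\begin{align*}
\textstyle\int(P_mP_{m'})^{1/2}&\le e^{-n(d_\ell-K)},\\
\textstyle\int(P_mP_{m'}P_{m''})^{1/3}&\le e^{-n((1+c)d_\ell-K)},
\end{align*}
and $P_{\rm list}$ is at most $M^2$ times the last bound.

In the second phase, use the constant inputs $\L$ and $\H$. By (\ref{eq:two}), $E_\fb(R)$ is at least
\[
\min\Bigl\{\theta(1+c)\frac{d_\ell}{\ell},\ \theta\frac{d_\ell}{\ell}+(1-\theta)d^*\Bigr\}-\frac K\ell-2R.
\]
This exceeds $\bar d$ if we take first $\ell$ large and then $R$ small. Comparing with (\ref{eq:zero}) proves the theorem.
\end{IEEEproof}

We close by evaluating the formulas for the two-state receptor. Let $\bar\alpha=p_\L\alpha_\L+p_\H\alpha_\H$ and $a=(p_\L\alpha_\L^s+p_\H\alpha_\H^s)^{1/s}$. In discrete time, define $b$ like $a$, with $1-\alpha_x$ in place of $\alpha_x$. Then
\begin{equation}
E_0(\rho,p)=-\log\frac{b+1-\beta+\sqrt{(b-1+\beta)^2+4a\beta}}{2}.
\end{equation}
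In continuous time, with rates $0<\alpha_\L<\alpha_\H$ and $\beta>0$,
\begin{equation}
E_0(\rho,p)=\tfrac12\Bigl(\bar\alpha+\beta-\sqrt{(\bar\alpha-\beta)^2+4a\beta}\Bigr).
\end{equation}
In this case $I(p)=(\kappa\bar\alpha-\gamma-\bar\alpha\log\bar\alpha)/(1+\bar\alpha/\beta)$, where
\[
\kappa=\frac{\alpha_\H\log\alpha_\H-\alpha_\L\log\alpha_\L}{\alpha_\H-\alpha_\L},\quad
\gamma=\frac{\alpha_\L\alpha_\H\log(\alpha_\H/\alpha_\L)}{\alpha_\H-\alpha_\L}.
\]
This is the small-step limit found in \cite{te16,te16b}. Theorem \ref{thm:main} shows that its maximum is the operational capacity of the continuous-time channel.

Since $\max_pI(p)=C>0$, the function $(\kappa-C/\beta)\bar\alpha-\gamma-\bar\alpha\log\bar\alpha$ has maximum $C$, at an interior point of $[\alpha_\L,\alpha_\H]$. Differentiating gives $\bar\alpha=e^{\kappa-1-C/\beta}=C+\gamma$. Thus for $N$ receptors, with or without feedback, and with the binding rate free to vary in $[\alpha_\L,\alpha_\H]$, the capacity is
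\begin{equation}\label{eq:lambert}
N\Bigl[\beta\,W\bigl(\beta^{-1}e^{\kappa-1+\gamma/\beta}\bigr)-\gamma\Bigr],
\end{equation}
where $W$ is the principal branch of the Lambert function. For $N=2$ and $(\alpha_\L,\alpha_\H,\beta)=(1,10,20)$, this is about $3.5737$ nats per unit time, in agreement with the numerical value in \cite{te16b}. For $N=1$ and $\beta\to\infty$, it tends to $e^{\kappa-1}-\gamma$, which is Kabanov's formula.

\appendix

We first prove the sphere-packing bound. As in Augustin's method for memoryless channels \cite{aug78,nak18}, we average the reference measures over the order, and tilt the output law separately in each subblock. The memory of the receptor enters only through (\ref{eq:radius}).

\begin{lemma}\label{lem:sp}
In discrete or continuous time, $E_\fb(R)\le\esp(R)$ for every $R>0$.
\end{lemma}

\begin{IEEEproof}
Fix $R',\epsilon>0$ with $R'+\epsilon<R$. Let $\mathcal{J}=[\rho_0,\rho_1]$, where $\rho_0=\epsilon/R'$ and $\rho_1=(\bar E+\epsilon)/R'$. Choose a finite set $\mathcal{F}\subset\mathcal{J}$ such that each $\rho\in\mathcal{J}$ has some $\sigma\in\mathcal{F}$ with $\sigma\le\rho$ and $(\rho/\sigma-1)\bar E\le\epsilon/2$.

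{\em One block.} On paths of duration $\ell$ from a given state, let $S$ be the average of $S_\sigma$ over $\sigma\in\mathcal{F}$. Let $P$ be the path density of any strategy from that state. Use monotonicity in the order, the bound $S\ge S_\sigma/|\mathcal{F}|$, and (\ref{eq:radius}). For every $\rho\in\mathcal{J}$, we obtain
\begin{align}
\rho D_s(P\|S)&\le\rho\bigl(\ell E_0(\sigma)/\sigma+K_\sigma+\log|\mathcal{F}|\bigr)\nonumber\\
&\le\ell(E_0(\rho)+\epsilon),\label{eq:unif}
\end{align}
once $\ell$ is large enough. Fix such an $\ell$, which does not depend on $P$ or on the state.

Let $V_\rho=P^sS^{1-s}/Z$, where $Z$ normalizes. By (\ref{eq:unif}), $e^{-\ell(\bar E+\epsilon)}\le Z\le1$. Since $s$ stays in a compact subset of $(0,1)$,
\[
P^sS^{1-s}\log^2(P/S)\le K(P+S).
\]
Hence $\log(V_\rho/S)$ and $\log(V_\rho/P)$ have second moments under $V_\rho$ that are bounded uniformly in $P$, the state, and $\rho\in\mathcal{J}$. By dominated convergence, $D(V_\rho\|S)$ is continuous in $\rho$. Direct substitution gives
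\begin{equation}\label{eq:tilt}
D(V_\rho\|P)+\rho D(V_\rho\|S)=\rho D_s(P\|S).
\end{equation}

By (\ref{eq:unif}) and (\ref{eq:tilt}), $D(V_{\rho_1}\|S)\le\ell R'$. Choose the least $\rho\in\mathcal{J}$ with $D(V_\rho\|S)\le\ell R'$, and put $V=V_\rho$. If $\rho>\rho_0$, then $D(V\|S)=\ell R'$, so $D(V\|P)\le\ell(E_0(\rho)-\rho R'+\epsilon)$. If $\rho=\rho_0$, then $D(V\|P)\le\ell(E_0(\rho_0)+\epsilon)$, and $\rho_0R'=\epsilon$. In both cases,
\begin{equation}\label{eq:block}
D(V\|S)\le\ell R',\quad D(V\|P)\le\ell(\esp(R')+2\epsilon).
\end{equation}

{\em Many blocks.} Take any feedback code, and pad it to $n=\lceil T/\ell\rceil$ blocks; the decoder ignores the padding. Given the message $m$ and the earlier blocks, the next block has the path density $P$ of some strategy from the current state. Multiply the corresponding conditional densities $V$ to obtain a probability density $\bar V_m$. Multiply the densities $S$ to obtain $\bar S$, which does not depend on $m$. The chosen $\rho$ is a measurable function of the past, because the event $\{\rho\le\sigma\}$ is determined by the infimum of a continuous function over a countable dense subset of $[\rho_0,\sigma]$.

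Under $\bar V_m$, each of $\log(\bar V_m/\bar S)$ and $\log(\bar V_m/P_m)$ is a sum of $n$ terms. Their conditional means obey (\ref{eq:block}), and their conditional variances are uniformly bounded. Let $\mathcal{A}_m$ be the set of paths on which
\[
\bar V_m\le e^{n\ell(R'+\epsilon)}\bar S\quad\text{and}\quad\bar V_m\le e^{n\ell(\esp(R')+3\epsilon)}P_m.
\]
Chebyshev's inequality for sums of martingale differences gives $\bar V_m(\mathcal{A}_m)\ge3/4$ for large $T$, uniformly over codes and messages. The decoding sets $\mathcal{D}_m$ are disjoint, so for large $T$,
\[
\frac1M\sum_m\bar V_m(\mathcal{A}_m\cap\mathcal{D}_m)\le\frac{e^{n\ell(R'+\epsilon)}}{M}\le\frac14.
\]
The error probability is therefore at least
\[
\frac1M\sum_mP_m(\mathcal{A}_m\setminus\mathcal{D}_m)\ge\tfrac12e^{-n\ell(\esp(R')+3\epsilon)}.
\]
Let $T\to\infty$, then $\epsilon\to0$, and then $R'\to R$. The function $\esp$ is finite and convex, so it is continuous at $R>0$.
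\end{IEEEproof}

The last lemma concerns the channel (\ref{eq:bind}), in the notation of the proof of Theorem \ref{thm:low}. Let $n(u,v)$ be the number of places where $u$ and $v$ differ.

\begin{lemma}\label{lem:gap}
There are $c,K>0$, depending only on the channel, such that all words $u,v,z$ of length $\ell$ satisfy
\begin{align}
d(u,v)&\le\ell d^*-c\,(\ell-n(u,v))+K,\label{eq:gap1}\\
d(u,v,z)&\ge\tfrac13\bigl(d(u,v)+d(u,z)+d(v,z)\bigr)\nonumber\\
&\qquad+c\,d(u,v)-K.\label{eq:gap2}
\end{align}
\end{lemma}

\begin{IEEEproof}
We use the following observation. After a nonnegative vector is multiplied by a matrix with entries in $[w,1]$, each coordinate is at least $w$ times the other.

Let $\bG_t=\bG$ if $u_t\ne v_t$, and $\bG_t=\bQ(u_t)$ otherwise. Let $\phi_t=(1,0)\bG_1\cdots\bG_t$, so that $e^{-d(u,v)}$ is the sum of the coordinates of $\phi_\ell$. The first row of $\bG$ sums to less than one, and the second to one. Hence $\lambda=e^{-d^*}<1$. The right eigenvector $h=(1,h_\B)$ satisfies $\beta+(1-\beta)h_\B=\lambda h_\B$, so $h_\B>1$.

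It follows that $\bQ(x)h$ has first coordinate at least $1$ and second coordinate $\lambda h_\B$. When $u_t=v_t$, therefore,
\[
\phi_th\ge\lambda\phi_{t-1}h+(1-\lambda)\phi_{t-1}(\U)\ge\lambda e^c\phi_{t-1}h,
\]
because $\phi_{t-1}(\U)\ge w\phi_{t-1}(\B)$. When $u_t\ne v_t$, we have $\phi_th=\lambda\phi_{t-1}h$. Multiplying over $t$ gives (\ref{eq:gap1}).

For (\ref{eq:gap2}), let $V_{uv}=e^{d(u,v)}\sqrt{P_uP_v}$. This is the law of an inhomogeneous Markov chain. Its $t$th matrix has entries $\bG_t(j,k)b_t(k)/b_{t-1}(j)$, where $b_t$ is the vector of row sums of $\bG_{t+1}\cdots\bG_\ell$. By the observation, these entries are at least $w^2$. The product of the off-diagonal entries, divided by the product of the diagonal entries, does not involve $b_t$ or $b_{t-1}$. It equals
\[
\frac{\beta}{1-\beta}\sqrt{\frac{\alpha_{u_t}\alpha_{v_t}}{(1-\alpha_{u_t})(1-\alpha_{v_t})}}.
\]
If $u_t\ne v_t$, these ratios for $V_{uz}$ and $V_{vz}$ differ by a fixed factor other than one. The two $t$th matrices are then bounded away from each other.

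Now form the entrywise geometric mean of the $t$th matrices of $V_{uv}$, $V_{uz}$ and $V_{vz}$. Its entries are at least $w^2$. By the inequality of arithmetic and geometric means, its row sums are at most one. If $u_t\ne v_t$, the equality case and compactness show that some row sums to at most $1-c$. Multiply these matrices in order. After the first step, each state carries at least a fraction $w^2/2$ of the remaining mass, by the observation. Hence
\[
\int(V_{uv}V_{uz}V_{vz})^{1/3}\le e^{-c(n(u,v)-1)}.
\]
The logarithm of the left side is the mean of the three pairwise distances minus $d(u,v,z)$. Finally, $d(u,v)\le n(u,v)\log(1/w)$, because $\bG_t$ is stochastic when $u_t=v_t$ and has row sums at least $w$ otherwise. This proves (\ref{eq:gap2}).
\end{IEEEproof}

\end{document}
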